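# On the equivalence of nonexpansive frugal primal-dual schemes and Douglas–Rachford splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** O'Connor and Vandenberghe showed that the primal-dual hybrid gradient method with $\sigma\tau\|A\|^2\le1$ is Douglas–Rachford splitting applied to a reformulated problem. We add one linear monotone term to their reformulation and characterize the methods that result. We consider linear schemes with constant coefficients that evaluate each of two resolvents once per iteration, have the correct fixed points, and use any finite amount of non-redundant memory. For $A\ne0$, exactly one of two things happens. Either the scheme is Douglas–Rachford splitting for such a reformulation, with relaxation parameter at most two, or it amplifies perturbations exponentially on a smooth strongly convex problem with matrix $\mathrm{diag}(A,A,A)$. A matrix inequality decides between the two cases. The result extends to several operators and to forward steps.

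**Keywords** Douglas–Rachford splitting · primal-dual algorithms · monotone operators · positive real functions

**Mathematics Subject Classification** 47H05 · 49M27 · 65K05 · 90C25 · 93D10

## 1 Introduction

Many first-order methods are available for the problem

$$\text{minimize}\quad f(x)+g(Ax),\tag{1}$$

with $f$ and $g$ closed, proper and convex and $A\in\mathbb R^{m\times n}$. Most of them also apply to the inclusion

$$0\in F(x)+A^TG(Ax)\tag{2}$$

with maximal monotone $F$ and $G$. The best known is the primal-dual hybrid gradient (PDHG) method [7, 10, 25],

$$\begin{aligned}\bar x^k&=J_{\tau F}(x^{k-1}-\tau A^Tz^{k-1})\\ \bar z^k&=J_{\sigma G^{-1}}\big(z^{k-1}+\sigma A(\bar x^k+\theta(\bar x^k-x^{k-1}))\big)\\ (x^k,z^k)&=(1-\omega)(x^{k-1},z^{k-1})+\omega(\bar x^k,\bar z^k).\end{aligned}\tag{3}$$

Here $J$ denotes the resolvent, $\tau$, $\sigma$, $\omega$ are positive, and the standard extrapolation parameter is $\theta=1$.

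The Douglas–Rachford splitting (DRS) method [9, 18] finds a zero of a sum $\tilde F+\tilde G$ by iterating the map

$$\mathrm{DR}_\rho(y)=y+\rho\big(J_{\tau\tilde G}(2J_{\tau\tilde F}(y)-y)-J_{\tau\tilde F}(y)\big).\tag{4}$$

We allow $\rho\in(0,2]$, so the Peaceman–Rachford method is included. Consider the operators on $\mathbb R^n\times\mathbb R^p$ given by

$$\tilde F(u_1,u_2)=\begin{cases}F(u_1)\times\mathbb R^p&u_2=0\\ \emptyset&u_2\neq0,\end{cases}\qquad \tilde G(u)=Su+B^TG(Bu),\qquad B=\begin{bmatrix}A&C\end{bmatrix}.\tag{5}$$

O'Connor and Vandenberghe [24] proved that PDHG with $\theta=1$ and $\sigma\tau\|A\|^2\le1$ is DRS for (5), with $S=0$ and $\sigma\tau BB^T=I$. We admit all matrices $C$ and $S$ with

$$S+S^T\succeq0,\qquad S_{11}=0,\qquad \sigma\tau B(I+\tau S)^{-1}B^T=I,\tag{6}$$

where $S_{11}$ is the leading $n\times n$ block. The reformulated problem is then still equivalent to (2), and a DRS step still takes one resolvent of $F$ and one of $G^{-1}$.

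Our purpose is to show that this single additional term extends the theorem of [24] from one algorithm to a whole class, and to identify that class exactly. Take any linear scheme with constant coefficients that is *frugal*, meaning that it calls each resolvent once per iteration. Assume that $A\neq0$, that the fixed points give the primal-dual solutions, and that the state is minimal in the sense of linear system theory. There is no bound on the size of the state, and the coefficients may depend on $A$ in any way. We prove that the following properties are equivalent (Theorem 1).

- The scheme is DRS for (5), with some $C$ and $S$ that satisfy (6) and do not depend on $F$ and $G$.
- It is nonexpansive in one Euclidean norm for all maximal monotone $F$ and $G$, also when $A$ is replaced by a block diagonal matrix of copies of $A$.
- On smooth strongly convex problems with three copies of $A$, its sensitivity to the starting point does not grow exponentially.
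- Its transfer function is positive real.

The last property is easy to test. With $s=\sigma\tau\|A\|^2$, it shows that the primal-dual forward-backward-forward method is DRS exactly when $s\le1$, and that the primal-dual forward-reflected-backward method is DRS exactly when $s\le1/4$. It also shows that the restrictions $\theta=1$ and $s\le1$ in [24] are necessary.

Sections 2 and 3 collect background and define the schemes. The main theorem is derived in Section 4, which ends with a comparison with earlier work. Section 5 treats the examples. Section 6 extends the theorem to several operators and forward steps, and writes the Davis–Yin method as two-operator DRS.

## 2 Background material

### 2.1 Monotone operators

We use the standard facts in [4]. A monotone operator $F$ is maximal if and only if $I+F$ is onto. In that case the resolvent $J_F=(I+F)^{-1}$ is single-valued and the reflected resolvent $R_F=2J_F-I$ is nonexpansive. The map (4) equals $(1-\rho/2)I+(\rho/2)R_{\tau\tilde G}R_{\tau\tilde F}$.

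A function is *smooth* if it has a Lipschitz continuous gradient. The class of smooth strongly convex functions is closed under conjugation.

Suppose $\phi$ has a $\kappa$-Lipschitz gradient with $\kappa<1$, and let $\gamma>0$. Then $\nabla\phi=R_{\gamma\nabla h}$ for some smooth strongly convex $h$. Indeed, $\psi=\|\cdot\|^2/4+\phi/2$ is $(1-\kappa)/2$-strongly convex and has a $(1+\kappa)/2$-Lipschitz gradient. Hence $\psi^*$ is smooth and $2/(1+\kappa)$-strongly convex, and $h=(\psi^*-\|\cdot\|^2/2)/\gamma$ satisfies $J_{\gamma\nabla h}=\nabla\psi$.

### 2.2 Linear systems

A real system $\xi^+=\hat E\xi+\hat Wb$, $a=\hat Q\xi+\hat Db$ is *controllable* if no complex left eigenvector of $\hat E$ annihilates $\hat W$. It is *observable* if no complex eigenvector of $\hat E$ lies in the nullspace of $\hat Q$. It is *minimal* if it has both properties. Its transfer function is $\Phi(\zeta)=\hat D+\hat Q(\zeta I-\hat E)^{-1}\hat W$.

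We need the discrete-time *bounded real lemma* [29]. Give the inputs and outputs any Euclidean norms. Suppose the system is minimal, and $\Phi$ has no poles in $|\zeta|>1$ and has operator norm at most one there. Then there is a real $P\succ0$ such that

$$\|\xi^+\|_P^2+\|a\|^2\le\|\xi\|_P^2+\|b\|^2\qquad\text{for all }\xi,b,\tag{7}$$

where $\|\xi\|_P^2=\langle\xi,P\xi\rangle$.

## 3 Frugal primal-dual schemes

### 3.1 Definition

Throughout, $A\ne0$. The primal-dual form of (2) is

$$0\in Kw+M(w),\qquad w=(x,z),\qquad K=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad M=F\times G^{-1}.\tag{8}$$

Put $\gamma_1=\tau$, $\gamma_2=\sigma$ and $\Gamma=\mathrm{diag}(\tau I,\sigma I)$. A *scheme* is an iteration $\xi^k=T(\xi^{k-1})$ on $\mathbb R^N$ of the form

$$w=J_{\Gamma M}(Q\xi+Lw),\qquad T(\xi)=E\xi+Ww,\qquad Q=\begin{bmatrix}Q_1\\Q_2\end{bmatrix},\quad L=\begin{bmatrix}0&0\\L_{21}&0\end{bmatrix}.\tag{9}$$

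It computes $x=J_{\tau F}(Q_1\xi)$, then $z=J_{\sigma G^{-1}}(Q_2\xi+L_{21}x)$, and then the new state. The matrices $E$, $W$, $Q$, $L$ do not depend on $F$ and $G$. Methods written with a resolvent of $G$ take this form after an application of the Moreau identity.

We also run (9) on variables with $d$ columns, using the trace inner product. The operators $F$ and $G$ then act on $\mathbb R^{n\times d}$ and $\mathbb R^{m\times d}$ and may couple the columns. The same convention applies to (5). For a method such as (3), this simply means that $A$ is replaced by $\mathrm{diag}(A,\ldots,A)$.

It is convenient to separate the linear part of (9) from the operators. With an arbitrary *pair* $(\xi,w)$ we associate

$$\xi^+=E\xi+Ww,\qquad a=Q\xi+Lw,\qquad q=\Gamma^{-1}(a-w),\qquad b=2w-a.\tag{10}$$

The pair is a step of the scheme exactly when $q\in M(w)$, or equivalently $b=R_{\Gamma M}(a)$. For each of the two blocks of a real or complex pair we define

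$$\pi_i=\frac{\|a_i\|^2-\|b_i\|^2}{\gamma_i}=4\,\mathrm{Re}\langle w_i,q_i\rangle.\tag{11}$$

### 3.2 Consistency and minimality

A scheme is *consistent* if, for all maximal monotone $F$ and $G$, the vectors $w$ computed at the fixed points of $T$ are exactly the solutions of (8). Call a pair *stationary* if $\xi^+=\xi$. Consistency is equivalent to two linear conditions.

**(C1)** Every $w$ belongs to a stationary pair.

**(C2)** Every stationary pair satisfies $q=-Kw$.

These conditions clearly imply consistency, for any number of columns. Conversely, (C1) follows by taking for $M$ the constant operator with value $-Kw$. Condition (C2) follows by taking the constant operator with value $q$.

A scheme is *minimal* if the system $(E,W,Q,L)$ is minimal. A stationary pair with $w=0$ has $q=0$, so $Q\xi=0$ and $E\xi=\xi$. A consistent minimal scheme therefore has a third property.

**(C3)** The only stationary pair with $w=0$ is zero.

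Observability is only a normalization. In a consistent controllable scheme we can factor out the subspace $\bigcap_j\ker QE^j$ without changing the sequence $w^k$. The quotient is minimal. By controllability its stationary pairs form a space of dimension $n+m$. By (C1) they all come from stationary pairs of the original scheme, so the quotient is consistent.

From now on the scheme is consistent and minimal.

### 3.3 Reflected form and transfer functions

Let $Y=(2I-L)^{-1}$. Since $w=Y(b+Q\xi)$, pairs can also be parametrized by $(\xi,b)$, and

$$\begin{gathered}\xi^+=\hat E\xi+\hat Wb,\qquad a=\hat Q\xi+\hat Db,\\ \hat E=E+WYQ,\quad\hat W=WY,\quad\hat Q=2YQ,\quad\hat D=2Y-I.\end{gathered}\tag{12}$$

The eigenvector tests of §2.2 show that this system is minimal. The matrix $\hat D$ is strictly block lower triangular.

If $b=\Delta a$ for a linear map $\Delta=\mathrm{diag}(\Delta_1,\Delta_2)$, then $\xi^+=\Theta(\Delta)\xi$, where

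$$\Theta(\Delta)=\hat E+\hat W\Delta(I-\hat D\Delta)^{-1}\hat Q.$$

This is a polynomial in $\Delta$, because $\hat D\Delta$ is nilpotent. We note that

$$\|\Delta\|<1\quad\Longrightarrow\quad 1\text{ is not an eigenvalue of }\Theta(\Delta).\tag{13}$$

Indeed, a fixed vector gives a stationary pair, for which $\pi_1+\pi_2=-4\langle w,Kw\rangle=0$. Since $\|\Delta\|<1$, this forces $a=b=w=0$, and (C3) applies. In particular, $1$ is not an eigenvalue of $\hat E=\Theta(0)$.

A complex pair with $\xi^+=\zeta\xi$ will be called a *$\zeta$-mode*. If $\zeta$ is not an eigenvalue of $E$, the $\zeta$-modes are parametrized by $w$, and $q=-Z(\zeta)w$ with

$$Z(\zeta)=\Gamma^{-1}\big(I-L-Q(\zeta I-E)^{-1}W\big).\tag{14}$$

If $\zeta$ is not an eigenvalue of $\hat E$, they are parametrized by $b$, and $a=\Phi(\zeta)b$, where $\Phi$ is the transfer function of (12). We measure $\Phi$ in the operator norm induced by $\|\cdot\|_{\Gamma^{-1}}$. For $\zeta$ outside both spectra, (11) gives

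$$Z(\zeta)+Z(\zeta)^*\succeq0\quad\Longleftrightarrow\quad\|\Phi(\zeta)\|\le1.\tag{15}$$

We call $Z$ *positive real* if $Z(\zeta)+Z(\zeta)^*\succeq0$ for all $|\zeta|>1$ outside the spectrum of $E$.

## 4 Frugal schemes from DRS

We begin with the reformulation. Let $C$ and $S$ satisfy (6). Because $S_{11}=0$, a point $u$ is a zero of $\tilde F+\tilde G$ exactly when $u_2=0$ and $u_1$ solves (2). The operator $\tilde F$ is maximal monotone, and $J_{\tau\tilde F}(y)=(J_{\tau F}(y_1),0)$. The operator $\tilde G$ is monotone, and

$$J_{\tau\tilde G}(e)=(I+\tau S)^{-1}(e-\tau B^Tz),\qquad z=J_{\sigma G^{-1}}\big(\sigma B(I+\tau S)^{-1}e\big).$$

To check this, let $u$ be the claimed value. The last condition in (6) gives $\sigma Bu=\sigma B(I+\tau S)^{-1}e-z\in\sigma G^{-1}(z)$. So $z\in G(Bu)$ and $e\in u+\tau\tilde G(u)$. Since $e$ is arbitrary, this also proves that $\tilde G$ is maximal.

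In §4.1 we construct $C$ and $S$ when $Z$ is positive real. In §4.2 and §4.3 we construct a badly behaved convex problem when it is not. The theorem is assembled in §4.4.

### 4.1 Construction of the reformulation

Suppose $Z$ is positive real. By (15), $\|\Phi(\zeta)\|\le1$ at all but finitely many points of $|\zeta|>1$. As $\Phi$ is rational, it has no poles there and the bound holds throughout. The bounded real lemma and (11) give a matrix $P\succ0$ such that every real pair satisfies

$$\|\xi^+\|_P^2+4\langle x,q_1\rangle+4\langle z,q_2\rangle\le\|\xi\|_P^2.\tag{16}$$

Setting $b=0$ in (7) shows that $Q_1^TQ_1\preceq\tau P$. Write $\tau P-Q_1^TQ_1=U^TU$, where $U$ has $p\le N$ linearly independent rows. (The case $p=0$ is allowed.) Define

$$V=\begin{bmatrix}Q_1\\U\end{bmatrix}.$$

Then $V^TV=\tau P$, so $V$ is injective. With each pair we associate

$$y=V\xi,\qquad y^+=V\xi^+,\qquad e=2(x,0)-y,\qquad u=\frac{e+y^+}{2},\qquad v=\frac{e-y^+}{2\tau}.$$

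Since $y=(a_1,U\xi)$ and $e=(b_1,-U\xi)$, we have $\|e\|^2=\|y\|^2-4\tau\langle x,q_1\rangle$. Hence (16) becomes

$$\langle u,v\rangle=\frac{\|e\|^2-\|y^+\|^2}{4\tau}\ \ge\ \langle z,q_2\rangle.\tag{17}$$

The main step is to show that $(u,z)$ determines $(v,q_2)$. By linearity it suffices to consider a pair with $u=0$ and $z=0$. It has $y^+=-e$. The second pair $(\xi^+,0)$ therefore has the same values of $e$ and $z$ as the first.

Apply (17) to the difference of the two pairs. It shows that they have the same $y^+$, and hence the same successor state. Thus $(\xi^+,0)$ is stationary, and $\xi^+=0$ by (C3). It follows that $e=0$ and $v=0$.

Now add a real multiple of the first pair to an arbitrary pair. This leaves $u$, $v$ and $z$ unchanged. Since (17) holds for every multiple and every $z$, the first pair must have $q_2=0$. This proves the claim.

Next, $(e,z)$ takes every value in $\mathbb R^{n+p}\times\mathbb R^m$: choose $\xi$ to match $e_2$, and then $x$ to match $e_1$. By the claim, $(e,z)=(u+\tau v,z)$ is a linear function of $(u,z)$. A comparison of dimensions shows that $(u,z)$ also takes every value. Hence there are matrices $S$, $B$, $B'$, $D$ such that all pairs satisfy

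$$v=Su+B'^Tz,\qquad q_2=Bu-Dz,\tag{18}$$

and (17) says that

$$\langle u,Su\rangle+\langle z,(B'-B)u\rangle+\langle z,Dz\rangle\ge0\qquad\text{for all }u,z.\tag{19}$$

Consistency identifies several blocks of these matrices. A stationary pair has $y^+=y$, so $u=(x,0)$ and $v_1=-q_1$. By (C2), $v_1=A^Tz$ and $q_2=Ax$, and by (C1) the vectors $x$ and $z$ are arbitrary. Therefore

$$S_{11}=0,\qquad B=\begin{bmatrix}A&C\end{bmatrix},\qquad B'=\begin{bmatrix}A&C'\end{bmatrix},\qquad D=0.\tag{20}$$

With $D=0$, inequality (19) forces $B'=B$ and $S+S^T\succeq0$.

For the last condition in (6), take $\xi=0$, $x=0$ and any $z$. Then $u+\tau v=e=0$, so $u=-\tau(I+\tau S)^{-1}B^Tz$. Also $a=0$, so $Bu=q_2=-z/\sigma$. Hence $\sigma\tau B(I+\tau S)^{-1}B^T=I$.

Finally, let $(\xi,w)$ be a step of the scheme, with any number of columns. The identities (18) hold column by column. From $x=J_{\tau F}(y_1)$ we get $e=R_{\tau\tilde F}(y)$. From $z\in G(q_2)=G(Bu)$ we get $v\in\tilde G(u)$, so $y^+=u-\tau v=R_{\tau\tilde G}(e)$. We conclude that

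$$VT(\xi)=R_{\tau\tilde G}(R_{\tau\tilde F}(V\xi)).\tag{21}$$

### 4.2 A growing perturbation

Now suppose $Z$ is not positive real, and take $d=3$. We will find $\lambda>1$, $\kappa<1$ and self-adjoint maps $\Delta^k=\mathrm{diag}(\Delta_1^k,\Delta_2^k)$, indexed by $k=1,2,\ldots$, such that

$$\|\Delta^k\|\le\kappa,\qquad\|\Theta(\Delta^k)\cdots\Theta(\Delta^1)\|\ge\lambda^k.\tag{22}$$

We use a $\zeta$-mode $X$ with $|\zeta|=\lambda$ and a real $\lambda$-mode $X'$, and form the three-column pairs

$$X^k=\begin{bmatrix}\mathrm{Re}(\zeta^{k-1}X)&\mathrm{Im}(\zeta^{k-1}X)&\lambda^{k-1}X'\end{bmatrix}.$$

The successor state of $X^k$ is the state of $X^{k+1}$. The norms of $\xi$, $a_i$ and $b_i$ for $X^k$ are $\lambda^{k-1}$ times those for $X^1$.

It is enough to arrange that $X^1$ has $\xi\ne0$ and $\|b_i\|\le\kappa\|a_i\|$ for $i=1,2$. For each $k$ and $i$, a suitable multiple of a Householder reflection, or of the identity, then maps $a_i$ to $b_i$ and has norm at most $\kappa$. We take this map as $\Delta_i^k$, and (22) follows.

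If $\hat E$ has an eigenvalue $\zeta$ with $|\zeta|>1$, we let $X$ consist of an eigenvector and $b=0$, and take $X'=0$.

Otherwise $\Phi$ is analytic in $|\zeta|>1$, including at infinity. By (15) and continuity, $\|\Phi(\zeta_0)\|>1$ for some $|\zeta_0|>1$. Put $\eta=1-\|\Phi(\zeta_0)\|^{-2}>0$. By the maximum principle, every circle $|\zeta|=\lambda$ with $1<\lambda\le|\zeta_0|$ contains a point where $\|\Phi(\zeta)\|\ge\|\Phi(\zeta_0)\|$. For each such $\lambda$ we therefore have a mode $X$ with

$$\|a\|_{\Gamma^{-1}}=1,\qquad|\pi_1|\le1,\qquad|\pi_2|\le1,\qquad\pi_1+\pi_2\ge\eta.$$

One of the numbers $\pi_i$ may be negative, and the third column corrects this. Fix a unit vector $x_0$ with $Ax_0\ne0$, and let $t=(\pi_1-\pi_2)/2\in[-1,1]$. By (C2), the stationary pair with

$$x=x_0,\qquad z=\frac{t\,Ax_0}{4\|Ax_0\|^2}$$

has the values $(-t,t)$ in (11). Its input $b'$ is bounded independently of $\lambda$, and its output is $\Phi(1)b'$.

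Let $X'$ be the $\lambda$-mode with input $b'$. By (13), $\Phi$ is continuous at $1$. For $\lambda$ close enough to $1$, the values $\pi_1'$, $\pi_2'$ of $X'$ are therefore within $\eta/4$ of $-t$, $t$. The values for $X^1$ then satisfy

$$\pi_i+\pi_i'\ge\frac{\pi_1+\pi_2}{2}-\frac\eta4>0,\qquad i=1,2.$$

So $X^1$ has $\|b_i\|<\|a_i\|$ in both blocks. In particular $Q_1\xi=a_1\ne0$. This proves (22).

### 4.3 Realization by one convex problem

The maps $\Delta^k$ vary with $k$. We now make them the Jacobians of fixed reflected proximal operators along trajectories of the scheme.

We first need a trajectory that never evaluates a resolvent twice at the same point. Take one column, and let $\Delta^\circ=\mathrm{diag}(2x_0x_0^T-I,-I)$, with $x_0$ a unit vector and $Ax_0\neq0$. The relation $b=\Delta^\circ a$ means that $x\in\mathbb Rx_0$, $q_1\perp x_0$ and $z=0$. By (C1)–(C3), the eigenspace of $\Theta(\Delta^\circ)$ for the eigenvalue $1$ is one-dimensional. It is spanned by the stationary state with $w=(x_0,0)$. For this state $a=(x_0,\sigma Ax_0)$, and both blocks are nonzero.

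If $\mu$ is a root of unity outside the spectrum of $\hat E$, the polynomial $t\mapsto\det(\mu I-\Theta(t\Delta^\circ))$ is nonzero at $t=0$. Together these polynomials have countably many zeros. Let $t\uparrow1$ along a sequence that avoids them. Choose eigenvalues $\mu_t\to1$ of $\Theta(t\Delta^\circ)$, with unit eigenvectors that converge along a subsequence.

Since $1$ is not an eigenvalue of $\hat E$, eventually $\mu_t$ is not one either, and so $\mu_t$ is not a root of unity. The limit of the eigenvectors lies in the eigenspace just described. We can thus fix $t\in(0,1)$ and an eigenpair $(\mu,\hat\xi)$ of $\Theta(t\Delta^\circ)$ such that $\mu$ is neither zero nor a root of unity, and both blocks $\hat a_i$ of the corresponding vector $a$ are nonzero.

For $c\in\mathbb C$, the sequence $\mathrm{Re}(c\mu^k\hat\xi)$, $k\geq 0$, is a trajectory of $\Theta(t\Delta^\circ)$. Its resolvent arguments at step $k$ are $\alpha_i^k=\mathrm{Re}(c\mu^{k-1}\hat a_i)$. Each equation $\alpha_i^k=0$, and each equation $\alpha_i^j=\alpha_i^k$ with $j\neq k$, confines $c$ to a line. Choose $c$ outside these countably many lines. Append two zero columns to the trajectory, and call its starting point $\xi^\circ$.

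Choose $\epsilon_\ell\downarrow0$ so quickly that, for each $i$, the points

$$\epsilon_\ell\alpha_i^k,\qquad1\le k\le\ell,\quad\ell=1,2,\ldots,$$

are distinct and accumulate only at the origin. Around these points $\alpha$ choose disjoint closed balls with radii $r_\alpha\le\|\alpha\|/2$. We write $k(\alpha)$ for the step index of $\alpha$.

Fix $\epsilon>0$ with $\kappa'=\max\{\kappa,t\}+5\epsilon<1$. Let $\chi:[0,\infty)\to[0,1]$ be infinitely differentiable, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$, with $|r\chi'(r)|\le\epsilon$ and $|r^2\chi''(r)|\le\epsilon$. A sufficiently slow transition in the variable $\log r$ has these properties. Define

$$\phi_i(a)=\frac t2\langle a,\Delta_i^\circ a\rangle+\frac12\sum_\alpha\chi\Big(\frac{\|a-\alpha\|}{r_\alpha}\Big)\big\langle a-\alpha,(\Delta_i^{k(\alpha)}-t\Delta_i^\circ)(a-\alpha)\big\rangle.$$

Away from the origin the sum is locally finite. In the ball around $\alpha$, the Hessian is $(1-\chi)t\Delta_i^\circ+\chi\Delta_i^{k(\alpha)}$ plus terms that involve derivatives of the cutoff. Since $\|\Delta_i^k-t\Delta_i^\circ\|\le2$, the two terms with the gradient of the cutoff have norm at most $2\epsilon$ each. The term with its Hessian has norm at most $\epsilon$. Hence $\|\nabla^2\phi_i\|\le\kappa'$ away from the origin.

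In each ball $\|a-\alpha\|\le\|a\|$, so $\phi_i(a)=O(\|a\|^2)$ and $\nabla\phi_i(a)=O(\|a\|)$. Thus $\nabla\phi_i(0)=0$, and $\nabla\phi_i$ is $\kappa'$-Lipschitz everywhere. By §2.1, there are smooth strongly convex $f$ and $g$ with

$$R_{\tau\nabla f}=\nabla\phi_1,\qquad R_{\sigma\nabla g^*}=\nabla\phi_2.$$

Consider the scheme for these two functions. It has the fixed point $0$. Near each $\alpha$, the map $\nabla\phi_i$ is affine, with linear part $\Delta_i^{k(\alpha)}$ and value $t\Delta_i^\circ\alpha$ at $\alpha$. The first $\ell$ steps from $\epsilon_\ell\xi^\circ$ therefore follow the scaled linear trajectory. For $k\le\ell$, the $k$-fold composition $T^k$ is affine near $\epsilon_\ell\xi^\circ$, with linear part $\Theta(\Delta^k)\cdots\Theta(\Delta^1)$.

Since $\epsilon_\ell\to0$, it follows from (22) that $T^k$ has Lipschitz constant at least $\lambda^k$ on every neighborhood of the fixed point.

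### 4.4 The equivalence

We collect these results and include the relaxation parameter.

**Theorem 1** *Let $A\ne0$, let the scheme (9) be consistent and minimal, and let $\rho\in(0,2]$. Put $T_\rho=I+(2/\rho)(T-I)$, so that $T_2=T$. The following statements are equivalent.*

*(a) There are $p\le N$, matrices $C$ and $S$ satisfying (6), and an injective matrix $V$ with first block $Q_1$, such that*

$$VT(\xi)=\mathrm{DR}_\rho(V\xi)$$

*for every number of columns, all maximal monotone $F$ and $G$, and all $\xi$. Here $\mathrm{DR}_\rho$ is the DRS map for (5).*

*(b) There is a matrix $P\succ0$ such that $T_\rho$ is nonexpansive in $\|\cdot\|_P$ for every number of columns and all maximal monotone $F$ and $G$.*

*(c) For three columns and all smooth strongly convex $f$ and $g$, the scheme with $F=\nabla f$ and $G=\nabla g$ satisfies $\liminf_{k\to\infty}\mathrm{Lip}(T_\rho^k)^{1/k}\le1$.*

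*(d) $Z(\zeta)+Z(\zeta)^*\succeq0$ whenever $|\zeta-1+\rho/2|>\rho/2$ and $\zeta$ is not an eigenvalue of $E$.*

*If these statements fail, there are a number $\lambda>1$ and a single problem as in (c) for which $T_\rho^k$ has Lipschitz constant at least $\lambda^k$, for every $k$ and on every neighborhood of the fixed point.*

*Proof* The map $T_\rho$ is itself a consistent minimal scheme, with $E$ and $W$ replaced by $I+(2/\rho)(E-I)$ and $(2/\rho)W$. Its function (14) is $Z(1+(\rho/2)(\zeta-1))$. Moreover, the identity in (a) is equivalent to $VT_\rho(\xi)=\mathrm{DR}_2(V\xi)$. We may therefore take $\rho=2$.

Then (d) implies (a) by (21). Statement (a) implies (b) with $P=V^TV$. Under (b) the Lipschitz constants in (c) are bounded, so (c) holds. If (d) fails, §4.2 and §4.3 give the last assertion, and so (c) fails. ∎

### 4.5 Convergence results

Suppose the statements in Theorem 1 hold and (8) has a solution. The matrix $V$ maps the relaxed iteration

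$$\xi^k=\xi^{k-1}+\omega_k(T(\xi^{k-1})-\xi^{k-1})$$

to DRS with parameters $\rho_k=\rho\omega_k$. The DRS iterates converge to a fixed point if $\rho_k\in(0,2)$ and $\sum_k\rho_k(2-\rho_k)=\infty$ [4]. Under these conditions $\xi^k$ converges, and $w^k$ converges to a solution of (8). So property (c), which concerns only smooth strongly convex minimization, guarantees convergence of these relaxations for all solvable monotone problems.

Results that use the two DRS operators separately also carry over. For instance, let $\rho<2$, let $F$ be $\mu$-strongly monotone, and let $G$ be single-valued and Lipschitz continuous. Then $\tilde F$ is $\mu$-strongly monotone and $\tilde G$ has a Lipschitz constant $\beta$. DRS converges linearly in this setting (see [22]).

To verify this for our order of the operators, write $\bar u=J_{\tau\tilde F}(y)$ and $u=J_{\tau\tilde G}(2\bar u-y)$. With $\delta$ denoting differences for two values of $y$,

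$$\|\delta\,\mathrm{DR}_\rho(y)\|^2\le\|\delta y\|^2-2\rho\tau\mu\|\delta\bar u\|^2-\rho(2-\rho)\|\delta u-\delta\bar u\|^2.$$

The identity $y=2\bar u-u-\tau\tilde G(u)$ gives $\|\delta y\|\le2\|\delta\bar u\|+(1+\tau\beta)\|\delta u\|$. Hence $\mathrm{DR}_\rho$ is a contraction, and so is $T$ in the norm $\|V\cdot\|$.

### 4.6 Related work

The operator $\tilde F$ and the completion of $A$ to $B$ are due to O'Connor and Vandenberghe [24]. He and Yuan [11] interpret PDHG as a preconditioned proximal point method, and Bredies, Chenchene, Lorenz, and Naldi [5] develop this view for degenerate preconditioners. Every averaged map is a relaxed resolvent of some monotone operator, and so is trivially a DRS map in which one operator is zero. Statement (a) is more specific. The operators $F$ and $G$ remain separate, and they enter through fixed matrices in a reformulation of (2).

Ryu [26] proved that, for a sum of two operators in dimension at least two, DRS is the only unconditionally convergent frugal resolvent splitting without extra memory. Morin, Banert, and Giselsson [21] represent frugal splittings with arbitrary memory and give sufficient conditions for convergence. The closest classification is that of Åkerman, Chenchene, Giselsson, and Naldi [1], who describe all averaged frugal splittings with the smallest possible memory for sums of operators.

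Theorem 1 allows a matrix $A$, matrix coefficients, and any finite memory, and it derives the existence of a suitable norm from (c). It does not contain Ryu's theorem, because convergence does not imply (c); see §5.1. The convergent extensions of DRS found by Nilsson, Åkerman, and Giselsson [23] for convex functions are likewise not averaged in general.

Several of our tools come from control theory. The description of algorithms by linear systems follows [15], and Lessard and Udell [16] use transfer functions to test whether two given algorithms are equivalent. The passage from $P$ to a static monotone relation in §4.1 is modeled on passive network synthesis [2]. Section 4.2 is related to the necessity of constant multipliers for time-varying uncertainty [20, 27]. Kharitenko and Scherer [12] use copies of a system to obtain an exact stability test for static nonlinearities. The difference between stability and incremental stability for such systems is discussed in [13].

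## 5 Examples

Each scheme in this section satisfies (C1) and (C2) and is controllable. We remove unobservable states as in §3.2, which does not change $Z$. Put $s=\sigma\tau\|A\|^2$ and $h=1/(\zeta-1)$. The region in (d) becomes $\mathrm{Re}\,h>-1/\rho$. By continuity, finitely many excluded points do not matter.

### 5.1 PDHG

For (3), with any real $\theta$, formula (14) gives

$$Z(\zeta)=K+\frac{1}{1+\omega h}P_\theta,\qquad P_\theta=\begin{bmatrix}\tau^{-1}I&-A^T\\-\theta A&\sigma^{-1}I\end{bmatrix}.$$

So (d) says that $\mathrm{Re}\big((1+\omega\bar h)\,w^*P_\theta w\big)\ge0$ for all complex $w$ and all $h$ in the half-plane. Since $\mathrm{Im}\,h$ is arbitrary, $w^*P_\theta w$ must be real, which means $\theta=1$. Varying $\mathrm{Re}\,h$ then shows that (d) is equivalent to

$$\theta=1,\qquad s\le1,\qquad\omega\le\rho.$$

For $\omega=\rho$ this is the case treated in [24], where $S=0$ and $V(x,z)=(x-\tau A^Tz,-\tau C^Tz)$. No other choice of $C$, $S$ and $V$ enlarges the range of parameters.

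For $\omega=1$, PDHG converges on convex problems with a saddle point when $\theta=1$ and $s<4/3$ [17], and more generally when $\theta>1/2$ and $s<4/(1+2\theta)$ [3]. Convergence therefore cannot replace (c) in Theorem 1.

### 5.2 Forward-backward-forward splitting

Tseng's method [28], applied to (8) as in [6], is

$$w=J_{\Gamma M}(\xi-\Gamma K\xi),\qquad T(\xi)=w-\Gamma K(w-\xi).$$

The skew-symmetric matrix $\hat K=\Gamma^{1/2}K\Gamma^{1/2}$ has eigenvalues $i\nu$ with $|\nu|\le\sqrt s$, and both endpoints occur. We have

$$\Gamma^{1/2}Z(\zeta)\Gamma^{1/2}=I-(I-\hat K)^2(\zeta I-\hat K)^{-1}.$$

This matrix is normal, with eigenvalues

$$1-\frac{(1-i\nu)^2}{\zeta-i\nu}=i\nu+\Big(h+\frac1{1-i\nu}\Big)^{-1}.$$

Their real parts are nonnegative exactly when $\mathrm{Re}\,h\ge-1/(1+\nu^2)$. Hence (d) is equivalent to $\rho\ge1+s$. The method is DRS if and only if $s\le1$, and the least relaxation parameter is $1+s$.

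### 5.3 Forward-reflected-backward splitting

The method of Malitsky and Tam [19], applied to (8), is

$$w^k=J_{\Gamma M}\big(w^{k-1}-\Gamma K(2w^{k-1}-w^{k-2})\big).$$

Its state consists of two consecutive iterates. Put $\delta=1-1/\zeta=1/(1+h)$. The normal matrix $\Gamma^{1/2}Z(\zeta)\Gamma^{1/2}$ has eigenvalues $\delta+i\nu(1-\delta^2)$, with real parts

$$(\mathrm{Re}\,\delta)(1+2\nu\,\mathrm{Im}\,\delta).$$

For $\rho>1$, the number $\delta$ ranges over the open disk with diameter $[0,\rho/(\rho-1)]$. So (d) is equivalent to $\sqrt s\le1-1/\rho$. Values $\rho\le1$ are impossible, since (d) for one $\rho$ implies (d) for all larger ones. The method is DRS if and only if $s\le1/4$, and the least relaxation parameter is $1/(1-\sqrt s)$.

The thresholds in the last two examples are the familiar step size bounds for these methods [6, 14, 19]. Theorem 1 adds the identification of both methods with DRS.

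## 6 Several operators and forward steps

### 6.1 The general equivalence

Consider the inclusion

$$0\in F(x)+\sum_{i=1}^rA_i^TG_i(A_ix),\tag{23}$$

where every $A_i$ is nonzero. The operator $F$ is maximal monotone. Each $G_i$ is maximal monotone and $\varepsilon_i$-cocoercive for a given $\varepsilon_i\ge0$, which is no restriction if $\varepsilon_i=0$. Equivalently, $M_i=G_i^{-1}-\varepsilon_iI$ is an arbitrary maximal monotone operator.

If $\varepsilon_i=0$, then $J_{\sigma_iM_i}$ is the usual dual resolvent. If $\varepsilon_i>0$ and $\sigma_i=1/\varepsilon_i$, then $J_{\sigma_iM_i}(a)=G_i(\varepsilon_ia)$ is a forward evaluation.

Let $A$ be the matrix with block rows $A_i$. Put $G=G_1\times\cdots\times G_r$, $D=\mathrm{diag}(\varepsilon_iI)$ and $\Sigma=\mathrm{diag}(\sigma_iI)$. We define schemes, consistency and minimality as in §3, with

$$K=\begin{bmatrix}0&A^T\\-A&D\end{bmatrix},\qquad M=F\times M_1\times\cdots\times M_r,\qquad\Gamma=\mathrm{diag}(\tau I,\Sigma).$$

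The matrix $L$ is strictly block lower triangular, with blocks numbered $0,\ldots,r$. Thus the resolvent of $F$ is evaluated first, and each later evaluation may use all earlier ones.

In the reformulation we keep $\tilde F$ and take

$$\tilde G(u)=Su+B'^TG(Bu),\qquad B=\begin{bmatrix}A&C\end{bmatrix},\qquad B'=\begin{bmatrix}A&C'\end{bmatrix}.\tag{24}$$

The following condition replaces (6).

**(R)** $S_{11}=0$, inequality (19) holds, and $\Lambda=\tau B(I+\tau S)^{-1}B'^T+D$ is block lower triangular with diagonal blocks $\sigma_i^{-1}I$.

Under (R), the reformulation is equivalent to (23). For two points of the graph of $\tilde G$, inequality (19) and cocoercivity give $\langle\delta u,\delta v\rangle\ge\langle\delta z,B\,\delta u-D\,\delta z\rangle\ge0$. So $\tilde G$ is monotone. Its resolvent is $J_{\tau\tilde G}(e)=(I+\tau S)^{-1}(e-\tau B'^Tz)$, where $z$ solves

$$B(I+\tau S)^{-1}e\in\Lambda z+(M_1\times\cdots\times M_r)(z).$$

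Forward substitution solves this inclusion with one evaluation of each $J_{\sigma_iM_i}$. In particular, $\tilde G$ is maximal.

The proof of Theorem 1 needs four changes.

1. In the proof of (13), a stationary pair now has $\sum_i\pi_i=-4\langle z,Dz\rangle\le0$. This still forces $a=0$.

2. In §4.1, read the index $1$ as the block of $x$, and the index $2$ as all blocks of $z$ together. The argument up to (19) is unchanged. Stationary pairs give (20), except that $D$ is now the matrix defined above, and we keep $B$ and $B'$ distinct. For $\xi=0$ and $x=0$ we obtain $\Lambda=\Sigma^{-1}(I-L_{zz})$, where $L_{zz}$ is the trailing submatrix of $L$. This proves (R). A step of the scheme has $Bu=q_2+Dz\in G^{-1}(z)$, and (21) follows as before.

3. In §4.2, choose the unit vector $x_0$ with $A_ix_0\ne0$ for all $i$. Let $\bar\pi\ge\eta/(r+1)$ be the mean of $\pi_0,\ldots,\pi_r$, and put $t_i=\bar\pi-\pi_i\in[-2,2]$ for $i\ge1$. Use the stationary pair with
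$$x=Rx_0,\qquad z_i=\frac{t_iA_ix_0}{4R\|A_ix_0\|^2}.$$
Its values (11) are $-\sum_it_i$ for block $0$ and $t_i-O(R^{-2})$ for block $i$, uniformly in $\lambda$. First fix a large $R$, and then take $\lambda$ close to $1$. Each of the $r+1$ values for $X^1$ is then at least $\bar\pi-\eta/(2r+2)>0$. Three columns still suffice.

4. In §4.3, use the same $x_0$ and $\Delta^\circ=\mathrm{diag}(2x_0x_0^T-I,-I,\ldots,-I)$. The eigenspace for the eigenvalue $1$ is again one-dimensional. The corresponding blocks of $a$ are $x_0$ and $\sigma_iA_ix_0$, which are all nonzero. We construct one function $\phi_i$ for each block.

This proves the following extension.

**Theorem 2** *Let all $A_i$ be nonzero, and consider a consistent minimal scheme for (23) as defined above. Theorem 1 holds with $\tilde G$ given by (24) and with (R) in place of (6). In (a) and (b), $F,M_1,\ldots,M_r$ range over the maximal monotone operators. In (c), they range over the gradients of smooth strongly convex functions.*

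### 6.2 Davis–Yin splitting

The Davis–Yin method [8] for $0\in F(x)+G(x)+H(x)$, with $H$ a $(1/\beta)$-cocoercive operator, is

$$x=J_{\tau F}(y),\qquad x'=J_{\tau G}(2x-y-\tau H(x)),\qquad y^+=y+x'-x.$$

Here the reformulation can be written down explicitly. Assume $0<\tau\beta\le2$, and put

$$\rho=\frac{4}{4-\tau\beta},\qquad c=\sqrt{\rho-1},\qquad Vy=(y,cy),$$

$$\tilde G(u)=\frac1\tau\begin{bmatrix}0&cI\\-cI&\rho I\end{bmatrix}u+\begin{bmatrix}I\\cI\end{bmatrix}\big(G(u_1+cu_2)+H(u_1-u_2/c)\big).$$

For two points of the graph of $\tilde G$, let $\delta H$ be the difference of the values of $H$. Monotonicity of $G$ and cocoercivity of $H$ give

$$\langle\delta u,\delta v\rangle\ge\frac\rho\tau\|\delta u_2\|^2+\frac\rho c\langle\delta u_2,\delta H\rangle+\frac1\beta\|\delta H\|^2.$$

The right-hand side is a perfect square, because $\tau\beta=4c^2/\rho$. So $\tilde G$ is monotone.

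For an arbitrary $e=(e_1,e_2)$, define $y=-e_2/c$ and $x=(e_1+y)/2$, compute $x'$ as above, and set $u=(x,0)+\rho^{-1}V(x'-x)$. Then $u_1+cu_2=x'$ and $u_1-u_2/c=x$. Using $2x-y-x'\in\tau(G(x')+H(x))$, we find that $e\in u+\tau\tilde G(u)$. Hence $\tilde G$ is maximal and $u=J_{\tau\tilde G}(e)$.

Now take $x=J_{\tau F}(y)$, so that $e=R_{\tau\tilde F}(Vy)$. We obtain

$$\mathrm{DR}_\rho(Vy)=Vy+\rho(u-(x,0))=Vy^+.$$

The Davis–Yin method is therefore two-operator DRS on $\mathbb R^{2n}$. In [24, §6], the PD3O algorithm is derived from the Davis–Yin method. Composing the two reductions shows that PD3O is DRS when $\sigma\tau\|A\|^2\le1$ and $\tau\beta\le2$.

## 7 Conclusion

Among consistent minimal frugal schemes with constant coefficients, exponential sensitivity to the starting point is the only obstruction to being DRS. When it is absent on smooth strongly convex problems with three columns, the scheme is obtained from the reformulation of O'Connor and Vandenberghe by adding a linear monotone term. That term need not be symmetric, so the reformulated problem may be a monotone inclusion even when the original problem is a minimization.

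The theorem does not classify all convergent schemes, as PDHG with large steps shows. It does not cover methods with general varying step sizes or with repeated evaluations of the same resolvent. We also do not know the least number of columns for which statement (c) suffices.
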